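\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\y}{\widetilde y}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Watermarks for Segmenting Texts From Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passages copied from a watermarked language model are usually located by finding where the watermark signal starts and stops. This fails wherever the model had little choice, because such tokens carry no signal. We ask how accurately a passage can be located when the watermark is designed for the task and only the passage's \emph{average} entropy is bounded below. We determine the region of achievable error exponents over all distortion-free watermarks, for every vocabulary size $V$. At average entropy $h$, the probability of missing the start by $k$ or more tokens can be made $e^{-rk}+o(1)$ for any $r<h$. Both boundaries can be located in this way for any $r<h/(2-h/\log V)$. Neither limit can be improved. The error does not grow with the text length, even when the boundary lies deep inside a deterministic stretch. Starts and ends differ computationally: the optimal exponent for starts is attained in polynomial time, whereas any positive exponent for ends requires exponentially many model calls. We also find the optimal order of the error for generators that make one call per token.
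\end{abstract}

\section{Introduction}

A published text often mixes human writing with passages taken from a large language model (LLM). Li, Li and Zhang \cite{LLZ} proposed to use the provider's watermark to separate the two. They turn the text into a sequence of $p$-values and estimate its change points. They observe that the result depends heavily on the local strength of the watermark, and they ask for a scheme that adapts the embedding to the next-token distributions.

The difficulty is that entropy is unevenly distributed. A response may contain a quotation, a formula or a block of routine code in which every token is forced. If a passage begins inside such a stretch, the usual watermarks leave no trace of where it begins, however much entropy comes later. A better estimator cannot repair this (Example~\ref{ex:fail}).

We therefore optimize over the watermark as well as the estimator. In our schemes, the parts of a text that have entropy carry tests for the parts that do not. The provider does not know which passage will be copied, and the detector knows neither the model nor the original text. Nevertheless, one allocation of tests serves every passage of sufficient average entropy, and we prove that no watermark has better error exponents.

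\subsection{Related works and contributions}

For a text of length $m$ and windows of length $B$, the error bound in \cite{LLZ} has order $\sqrt{mB\log(m/B)}$. Bonnerjee, Roy and Karmakar \cite{BRK} obtain error $O_p(1)$, assuming that \emph{every} watermarked token raises the expected score by a fixed amount. Li et al.\ \cite{LZLS} prove minimax localization rates given the scores of a fixed detector. Blanchet et al.\ \cite{BCL} find phase transitions for token-wise rules under the Gumbel watermark when the surviving tokens are sparse. All of these results take the watermark or the score as given.

Closer to the design question, Li et al.\ \cite{Forensics} use the chain rule for information to study attribution, payload and survival under cropping. Deng et al.\ \cite{Anchor} embed error-correcting constraints that flag edited blocks. We know of no earlier characterization of boundary accuracy over all watermarks.

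Several of our tools are borrowed. Cutting a text according to its empirical entropy is due to \cite{CGZ}. Writing a digest of one part into another appears in \cite{Fairoze,LSS} for text and in \cite{FG} for images. Coupling a whole text with the key is used in \cite{Huang}, selecting among sampled continuations in \cite{BW}, and message-dependent Gumbel keys in \cite{Fernandez}. A bound on the gain from selecting among $q$ samples appears in \cite{YPZ}. Our allocation is a discrete form of Riesz's rising sun argument \cite{Riesz}, and adding two seeds to save space is an index coding device \cite{BK}.

Our contributions are as follows.

\noindent(a) We characterize the achievable error exponents by one explicit inequality, up to its case of equality (Theorem~\ref{thm:main}). The construction works for every model and every editor without access to the key, with any number of passages at unknown offsets.

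\noindent(b) We show that the optimal exponents for starts are attained in polynomial time. In contrast, a generator making $q$ model calls leaves an error of order at least $n/\log q$ at the end of some passage of an $n$-token text (Theorem~\ref{thm:end}).

\noindent(c) We give an adaptive form of exponential minimum sampling, with one call per token, that locates starts to within $O_p(\mu^{-2})$ tokens. Here $\mu$ is the unknown average of $1-p_t(y_t)$ over the passage. This order is optimal among one-call schemes (Theorem~\ref{thm:one}).

\section{Problem setup}

\subsection{Watermarked text generation}

Fix a vocabulary of size $V\ge2$ and put $\Lambda=\log V$. Logarithms are natural and intervals are sets of integers. A \emph{model}, together with its prompt, is a distribution $P$ on strings $y=y_{1:n}$, with next-token distributions $p_t=p(\cdot\mid y_{1:t-1})$. For an interval $I$, define its empirical entropy and its watermark potential by
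\[
H(I)=-\sum_{t\in I}\log p_t(y_t),\qquad W(I)=\sum_{t\in I}\bigl(1-p_t(y_t)\bigr).
\]

A \emph{scheme} consists of a random key $\xi$ whose law does not depend on $P$, a generator and a detector. The generator produces $y$ from $\xi$, $P$ and private randomness. All schemes are required to be \emph{distortion-free}: $y$ has law exactly $P$, for every $P$. A \emph{call} returns the next-token distribution at a prefix chosen by the generator. A \emph{one-call} generator chooses $y_t$ after seeing only $p_1,\dots,p_t$.

As in \cite{LLZ}, our keys are tables of independent random variables and are used for one response. Some tables are indexed by strings. Running times count a table lookup as one step.

\begin{example}[Exponential minimum sampling \cite{Aaronson,KTH}]\label{ex:ems}
Let $E_v$ be independent $\mathrm{Exp}(1)$ variables and let $p$ be a distribution. The minimizer $v^*$ of $E_v/p(v)$ has law $p$. The minimum $\Delta$ is $\mathrm{Exp}(1)$ and independent of $v^*$. Given $(v^*,\Delta)$, each other $E_v$ is distributed as $p(v)\Delta+\mathrm{Exp}(1)$. In terms of the uniform variables $\xi_v=e^{-E_v}$, we have $\EE[\xi_{v^*}\mid v^*]=1/(1+p(v^*))$. The usual watermark runs this race with fresh key entries at each position.
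\end{example}

\subsection{Watermarked text detection}

An \emph{editor} turns $y$ into a published text $\y$ of length at most $n$. (A shorter response can be padded with forced tokens, so $n$ is just a bound on both lengths.) The editor may be randomized and may know $P$. We assume only that $\y$ and $\xi$ are independent given $y$.

A \emph{passage with offset $d$} is a maximal interval $I=[a,b]$ on which $\y_{t+d}=y_t$, provided that $|I|\ge3\Lambda^{-1}\log n$. The length requirement excludes chance agreements with random text.

The detector sees only $(\xi,\y)$ and returns a list of reports $(\hat a,\hat b,d)$. The list is \emph{sound} if its reports are matched to distinct passages with the same offsets. Errors refer to this matching, and a passage without a report has infinite error. In our constructions, each report overlaps its passage.

The lower bounds use a simple editor. The \emph{cut} $[a,b]$ keeps $y_{a:b}$ in place and replaces all other tokens by independent uniform ones.

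\begin{example}[Average entropy does not suffice for the usual watermarks]\label{ex:fail}
Let $n=3L$. The model forces its first $2L$ tokens to equal a string $z$ and draws the last $L$ uniformly. Choose $z$ uniformly at random. Under either scheme in \cite{LLZ}, the last $L$ tokens are a function of the key alone. Hence $(\xi,\y)$ has the same law under the cuts $[L+1,n]$ and $[2L+1,n]$, although both have average entropy at least $\Lambda/2$. For some $z$ and one of these cuts, any estimator misses the start by $n/6$ with probability at least $1/2$. In particular, the averaged separation condition in Theorem~3 of \cite{LLZ} is not sufficient by itself. Signal is also needed next to the change point.
\end{example}

\section{Sub-string identification}

We would like the accuracy to improve with the entropy of the passage. A \emph{profile} consists of levels $0<h_1<\dots<h_\nu<\Lambda$ and weights $\rho_i^-,\rho_i^+\ge0$, where $-$ refers to starts and $+$ to ends. It prescribes the exponents
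\[
r^\pm(h)=\sum_{i:\,h_i\le h}\rho_i^\pm,\qquad\text{with totals}\quad R^\pm=\sum_i\rho_i^\pm .
\]
Throughout, $I=[a,b]$ is a passage selected by an arbitrary function of $(y,\y)$.

\begin{definition}
A profile is \emph{achievable} if there are a constant $C$ and schemes, one for each large $n$, with the following properties. The list is sound with probability $1-o(1)$. For all $i$ and all integers $k\ge1$,
\begin{equation}\label{eq:ach}
\PP\bigl(|I|\ge C\log n,\ H(I)\ge h_i|I|,\ |\hat a-a|\ge k\bigr)\le Ce^{-r^-(h_i)k}+o(1),
\end{equation}
and the same holds for $|\hat b-b|$ with $r^+$. The $o(1)$ terms vanish as $n\to\infty$, uniformly over models, editors and selection rules.
\end{definition}

\begin{theorem}\label{thm:main}
For a profile, define
\[
\kappa=\sum_{i=1}^\nu\frac{\rho_i^-+\rho_i^+}{h_i}-\frac{\min\{R^-,R^+\}}{\log V}.
\]
\begin{itemize}
\item[(i)] If $\kappa<1$, the profile is achievable. The right side of \eqref{eq:ach} can be replaced by $e^{-r^-(h_i)k}+n^{-2}$, and likewise for ends. The list is sound with probability at least $1-n^{-2}$. For a text independent of the key, it is empty with probability at least $1-n^{-2}$.
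\item[(ii)] If $\kappa<1$ and $R^+=0$, the generator and detector in (i) can be taken to run in time polynomial in $n$.
\item[(iii)] If $\kappa>1$, the profile is not achievable, even if $C\log n$ in \eqref{eq:ach} is replaced by any length $o(n)$.
\end{itemize}
\end{theorem}

Taking a single level gives the limits stated in the abstract.

\begin{corollary}
At average entropy $h\in(0,\log V)$, the supremum of the achievable exponents is $h$ for one boundary, and $h/(2-h/\log V)$ for both boundaries together.
\end{corollary}

\begin{remark}
Adapting to an unknown entropy has an exact price. For starts alone, $\kappa=\int_0^\infty r^-(h)h^{-2}\,dh$. Thus $r^-(h)\ge ch$ on a range $[h',h'']$ forces $c\le1/\log(h''/h')$. No watermark is within a fixed factor of the optimum at all entropy levels.
\end{remark}

\begin{remark}
The theorem also covers texts that combine several LLMs, another problem raised in \cite{LLZ}. Suppose each provider has an independent key and contributes one response. For any one provider, the earlier contributions are part of the prompt and the later ones are part of the editor. Each provider's list therefore keeps its guarantee.
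\end{remark}

\subsection{Limited access to the model}

The region in Theorem~\ref{thm:main} is symmetric in starts and ends, but the cost of attaining it is not.

\begin{theorem}\label{thm:end}
Fix $h\in(0,\Lambda)$. There is $c>0$ such that the following holds for large $n$. For every generator making at most $q\ge1$ calls and every estimator $\hat b(\xi,\y)$, there are a model and a cut $[1,b]$, with $b\ge cn$ and $H([1,b])\ge hb$, such that
\[
\PP\Bigl(|\hat b-b|\ge\tfrac12\bigl\lfloor cn/\log(q+1)\bigr\rfloor\Bigr)\ge\tfrac25 .
\]
Consequently, no profile with $R^+>0$ is achievable with $e^{o(n)}$ calls.
\end{theorem}

The next result concerns generators with the same access to the model as those in \cite{LLZ}. Its hypothesis $\mu^2|I|\ge C\log n$ has the same order as the first detection condition in their Theorem~2.

\begin{theorem}\label{thm:one}
There are absolute constants $c,C>0$ with the following properties.
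\begin{itemize}
\item[(i)] For large $n$ there is a polynomial-time one-call scheme, sound with probability at least $1-n^{-2}$, such that for all $\mu\in(0,1]$ and all integers $k\ge1$,
\[
\PP\bigl(\mu^2|I|\ge C\log n,\ W(I)\ge\mu|I|,\ |\hat a-a|\ge k\bigr)\le e^{-c\mu^2k}+n^{-2}.
\]
\item[(ii)] Let $V=2$ and fix $\mu\in(0,1/4]$. For large $n$, every one-call generator and every estimator $\hat a(\xi,\y)$ satisfy $\PP(|\hat a-a|\ge\frac12\lfloor c\mu^{-2}\rfloor)\ge2/5$ for some model and some cut $J=[a,n]$ with $|J|\ge n/2$ and $W(J)\ge\mu|J|$.
\end{itemize}
\end{theorem}

The cuts in (ii) have average entropy at least $2\mu\log2$. Theorem~\ref{thm:main}(ii) locates their starts to within $O_p(\mu^{-1})$, so polynomial lookahead gives a quadratic improvement.

\begin{remark}
Ends are easy when tokens can be changed without rewriting what follows. Draw $y^0\sim P$, and for $t=n,\dots,1$ draw $y_t$ from $P(\cdot\mid y^0_{1:t-1},y_{t+1:n})$. This Gibbs sweep preserves $P$ and takes $O(Vn^2)$ calls. Given $y^0$, it is an autoregressive model in reversed time. Applied to that model, Theorem~\ref{thm:one}(i) locates ends, with $W$ computed from these two-sided conditional probabilities.
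\end{remark}

\subsection{Segmentation with transported tests}\label{sec:alg}

Both constructions cut $y$ from left to right into \emph{blocks} $B_j=(e_{j-1},e_j]$, with $e_0=0$, followed by a leftover piece. A block ends once it has enough randomness to carry a message of $O(\log n)$ bits. The appendix explains how messages are written and read. Here we describe what they say.

\paragraph{Allocation.} A \emph{layer} $\alpha$ has a direction and a rate $\rho_\alpha>0$. Each block has an integer \emph{quota} in each layer. In a backward layer, the blocks act from left to right. Block $j$ takes the largest positions in $[1,e_{j-1}]$ not yet taken in that layer, until its quota is filled or none remain. In a forward layer, the blocks act from right to left, and block $j$ takes the smallest available positions in $(e_j,n]$.

\paragraph{Tests.} The key contains independent uniform variables $U(\alpha,e,w,x)$, indexed by a layer, a position, an integer \emph{seed} and a string. If block $j$ takes $t$ in a backward layer $\alpha$, the corresponding test with seed $w$ is
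\[
U(\alpha,e_{j-1},w,y_{t:e_{j-1}})\le e^{-\rho_\alpha}.
\]
A forward test uses $U(\alpha,e_j,w,y_{e_j+1:t})$ instead. The tests of a block are divided into at most three groups. For a group whose rates sum to at most $g$, the generator uses the smallest seed $w\le M(g):=\lceil ne^g\rceil$ that passes all its tests, or $w=1$ if there is none. The block's message encodes these seeds.

\paragraph{Detection.} The detector first finds intact blocks. It then extends each run of blocks until a test fails.

\begin{algorithm}[h]
\caption{Segmentation with transported tests}\label{alg}
\begin{algorithmic}[1]
\State Find the blocks occurring in $\y$, with their positions, offsets, quotas and messages.
\For{each maximal chain $B_u,\dots,B_v$ of adjacent blocks with a common offset $d$}
\State Run the backward allocation with only $B_u,\dots,B_{v-1}$. Set $t\gets e_{u-1}$.
\While{$t\ge1$, $t+d\ge1$, some layer takes $t$, and all tests of $t$ pass on $(\y_{s+d})_s$}
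\State $t\gets t-1$.
\EndWhile
\State Set $\hat a\gets t+1$. Obtain $\hat b$ symmetrically from $B_{u+1},\dots,B_v$. Report $(\hat a,\hat b,d)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Discussions}

Once the watermark is designed for segmentation, the average entropy of a passage determines how accurately it can be located in the worst case. How that entropy is arranged affects the computation needed, and it affects ends more than starts.

The results are theoretical. Our polynomials have large degree, the constants in Theorem~\ref{thm:one} are not optimized, and we report no experiments. The guarantees concern passages copied verbatim for at least $C\log n$ tokens. An isolated edit simply splits a passage in two, but edits at a constant rate are not covered. Finding the region under such edits is open, as is the case $\kappa=1$. It would also be useful to identify natural classes of models for which both boundaries can be located optimally in polynomial time.

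\begin{thebibliography}{99}
\bibitem{Aaronson} S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
\bibitem{BW} D. Bahri and J. Wieting. A watermark for black-box language models. Preprint, 2024.
\bibitem{BK} Y. Birk and T. Kol. Informed-source coding-on-demand (ISCOD) over broadcast channels. INFOCOM, 1998.
\bibitem{BCL} J. Blanchet, T. Cai, X. Li, H. Liu, Q. Long and W. Su. Optimal watermark localization in mixed-source large language model texts. arXiv:2608.14906.
\bibitem{BRK} S. Bonnerjee, S. Roy and S. Karmakar. Fast segmentation of watermarked texts from large language models through an epidemic change-point framework. arXiv:2509.21160.
\bibitem{CGZ} M. Christ, S. Gunn and O. Zamir. Undetectable watermarks for language models. COLT, 2024.
\bibitem{Anchor} Z. Deng et al. Anchor-ECC: Local integrity checking for watermarked LLM outputs via error-correcting codes. arXiv:2609.38722.
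\bibitem{Fairoze} J. Fairoze et al. Publicly-detectable watermarking for language models. arXiv:2310.18491.
\bibitem{Fernandez} P. Fernandez et al. Three bricks to consolidate watermarks for large language models. WIFS, 2023.
\bibitem{FG} J. Fridrich and M. Goljan. Images with self-correcting capabilities. ICIP, 1999.
\bibitem{Huang} B. Huang et al. Towards optimal statistical watermarking. Preprint, 2023.
\bibitem{KTH} R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang. Robust distortion-free watermarks for language models. arXiv:2307.15593.
\bibitem{LZLS} M. Li, J. Zhu, J. Li and C. Shi. Segmenting human-LLM co-authored text via change point detection. arXiv:2605.03723.
\bibitem{Forensics} X. Li, Z. Gao, X. Feng, J. Jiang, Y. Sui and J. Hu. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003.
\bibitem{LLZ} X. Li, G. Li and X. Zhang. Segmenting watermarked texts from language models. NeurIPS, 2024.
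\bibitem{LSS} H. Lin, K. Shahabi and M. J. Song. Unforgeable watermarks for language models via robust signatures. arXiv:2602.15323.
\bibitem{Riesz} F. Riesz. Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood. J. London Math. Soc. 7, 1932.
\bibitem{YPZ} A. Yossef, O. Patashnik and O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208.
\end{thebibliography}

\appendix
\section{Proofs of the main results}

Throughout, $n$ is large. In particular, $n\ge V$.

\subsection{The tests}

We will verify two conditions for each construction.
\begin{itemize}
\item[(D1)] The table $U$ is independent of $(y,\y)$. For a given model, blocks and quotas are functions of $y$. Every block has at least $3\Lambda^{-1}\log n$ tokens.
\item[(D2)] Outside an event of probability $2n^{-5/2}$, the detector finds only true blocks that are intact at the stated offsets, and obtains the true quotas and seeds needed in Algorithm~\ref{alg}. It finds all blocks inside each passage, except possibly the last one when there are no forward layers.
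\end{itemize}
Call a backward layer \emph{$k$-funded} if the blocks inside $I$, excluding the last two, have total quota at least $|I|+k$ in that layer. Let $r_k$ be the sum of the rates of the $k$-funded layers. It is a function of $(y,\y)$.

\begin{lemma}\label{lem:tests}
Under (D1) and (D2), there is an event $\mathcal G$ of probability at least $1-3n^{-5/2}$ on which the list is sound. If $r_k>0$, then on $\mathcal G$ the passage $I$ is reported with $\hat a\le a$, and
\[
\PP(\mathcal G,\ \hat a\le a-k\mid y,\y)\le e^{-r_kk}.
\]
The mirror statement holds for forward layers and $\hat b$.
\end{lemma}

\begin{proof}
Given $y$, a seed search fails with probability at most $(1-e^{-g})^{M(g)}\le e^{-n}$. Let $\mathcal G$ be the event that the conclusions of (D2) hold and that all of the at most $3n$ searches succeed. On $\mathcal G$, each chain lies in one passage, and the blocks found in a passage form at most one chain. Thus the list is sound.

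Suppose $r_k>0$, and let $B_u$ be the first block inside $I$. On $\mathcal G$, the chain of $I$ starts at $B_u$. We make two observations about the allocation run by the detector.

First, on positions greater than $e_{u-2}$, each block used by the detector takes the same positions as in the true allocation. Indeed, blocks before $B_u$ take only positions at most $e_{u-2}$, and both allocations take the largest available position first. (For $u=1$ the allocations coincide.) Since $B_{u-1}\not\subset I$, we have $a>e_{u-2}$. All tests applied at positions in $[a,e_{u-1}]$ are therefore true tests, and they pass.

Second, in a $k$-funded layer, the blocks counted in the definition take every positive $t\in[a-k,e_{u-1}]$. Otherwise $t$ was available to each of them, so each filled its quota within $(t,b]$. This interval has fewer than $|I|+k$ positions, a contradiction. Together the two observations give $\hat a\le a$.

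If $a-k<1$ or $a-k+d<1$, then $\hat a\le a-k$ is impossible. Otherwise $\y_{a-1+d}\ne y_{a-1}$ by maximality. To have $\hat a\le a-k$, the positions $a-k,\dots,a-1$ must pass their tests in every $k$-funded layer. Each string in these tests includes position $a-1$, so it differs from the corresponding sub-string of $y$. The tests thus use distinct entries of $U$, none of which is read in any seed search. By (D1), given $(y,\y)$ and the true seeds, these entries are independent and uniform. They all pass with probability $e^{-r_kk}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

The next lemma writes into each block a message that may depend on the entire text, including later blocks. Let $M\ge1$ be an integer and put $\tau=1/(Mn^6)$. The key contains independent $\mathrm{Exp}(1)$ variables $E(e,w,x)$, for $0\le e<n$, $1\le w\le M$ and strings $x$ of length at most $n$. Call $(e,w,x)$ a \emph{hit} if $x$ occurs in $\y$ and $E(e,w,x)\le\tau$.

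\begin{lemma}\label{lem:carrier}
Let $\theta\ge\log M+12\log n$. Suppose that blocks end at stopping times and satisfy $H(B_j)\ge\theta$. For any messages $w_j(y)\in\{1,\dots,M\}$, there is a distortion-free generator with the following property. Except with probability $2n^{-5/2}$, the hits are exactly those triples $(e_{j-1},w_j,y_{B_j})$ whose string occurs in $\y$. If each $w_j$ depends only on $y_{1:e_{j-1}}$, then $n^2\lceil e^\theta\rceil$ calls suffice.
\end{lemma}

\begin{proof}
Put $\sigma=1-e^{-\tau}\ge\tau/2$, and note that $e^{-\theta}\le\tau n^{-6}$. Consider the experiment that draws $y\sim P$ and then draws a table $E'$ conditioned on $E'(e_{j-1},w_j,y_{B_j})\le\tau$ for all $j$. Given $(y,\y)$, the other entries remain $\mathrm{Exp}(1)$. At most $Mn^3$ triples have a string occurring in $\y$, so an unwanted hit occurs with probability at most $Mn^3\tau=n^{-3}$.

The law of $E'$ has density
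\[
Z(E)=\sum_yP(y)\prod_j\sigma^{-1}\mathbf 1\{E(e_{j-1},w_j,y_{B_j})\le\tau\}
\]
with respect to that of $E$. Hence $\EE Z^2\le\EE\sigma^{-N}$, where $N$ counts the blocks with the same position and content in two independent texts $y,y'\sim P$.

Fix $y$ and reveal $y'$ block by block. At most one block of $y$ starts at the current position. If that string would form a block of $y'$, its conditional probability is at most $e^{-\theta}$. Therefore
\[
\EE Z^2\le(1+e^{-\theta}/\sigma)^n\le1+4n^{-5}.
\]
The total variation distance between the two tables is at most $\frac12(\EE Z^2-1)^{1/2}\le n^{-5/2}$. Given $E$, let the generator draw $E'$ from a maximal coupling, and then draw $y$ from its conditional law given $E'$. Then $y\sim P$ exactly, and $E=E'$ except with probability $n^{-5/2}$. This proves the first claim.

For the second, we use a different generator. Given $y_{1:e_{j-1}}$, it samples $Q=\lceil e^\theta\rceil$ independent continuations, each until a block is completed or the text ends. Let $\hat p$ be their empirical distribution. It outputs the minimizer of $E(e_{j-1},w_j,x)/\hat p(x)$, using a private exponential variable in place of the table entry when $x$ is a leftover piece. These entries have not been used before. By Example~\ref{ex:ems}, the winner has law $\hat p$ given the samples, and hence has the model's law.

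Given the past, the expectation of the winning entry on the event that a block is completed is
\[
\sum_{x\text{ a block}}\EE\,\hat p(x)^2\le Q^{-1}+e^{-\theta}\le2\tau n^{-6}.
\]
By Markov's inequality, some block has an entry above $\tau$ with probability at most $2n^{-5}$. Later tokens depend on a race only through its winner. Given $(y,\y)$, every other table entry is thus stochastically at least $\mathrm{Exp}(1)$, by Example~\ref{ex:ems}. The bound $n^{-3}$ on unwanted hits still holds.
\end{proof}

\paragraph{Parameters.} Choose $\varepsilon\in(0,1)$ so that
\[
\kappa':=\kappa+3\varepsilon\sum_i(\rho_i^-+\rho_i^+)/h_i<1.
\]
Put $\theta=A\log n$ with $A=\max\{15/(1-\kappa'),\,6/\varepsilon\}$, and set
\[
c_0=\lfloor\theta/\Lambda\rfloor,\qquad c_i=\lfloor(1+3\varepsilon)\theta/h_i\rfloor\ge c_0 .
\]
A block ends as soon as it has both entropy at least $\theta$ and length at least $c_0$. Each positive $\rho_i^-$ is the rate of a backward layer, and each positive $\rho_i^+$ is the rate of a forward layer. Every block has quota $c_i$ in the layers of level $i$.

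\paragraph{Messages.} Blocks have at least $c_0$ tokens. So in every backward layer, a block takes the $c_0$ positions just before it, as far as they exist. In every forward layer it takes the $c_0$ positions just after it. These tests form two groups, with seeds $w^-$ and $w^+$. All remaining tests form a third group, with seed $w^\circ$. We use the rate bound $g_1$ for each of the first two groups and $g_2$ for the third, where
\[
g_1=c_0\max\{R^-,R^+\},\qquad g_2=\sum_i(\rho_i^-+\rho_i^+)(c_i-c_0).
\]
The message is the pair $\bigl((w^-+w^+)\bmod M(g_1),\ w^\circ\bigr)$. We have
\[
g_1+g_2=\sum_i(\rho_i^-+\rho_i^+)c_i-c_0\min\{R^-,R^+\}\le\kappa'\theta+O(1).
\]
The number of messages is thus $M=M(g_1)M(g_2)\le n^3e^{\kappa'\theta}$, and $\theta\ge\log M+12\log n$.

Apply Lemma~\ref{lem:carrier} for each fixed value of $U$. Then $y\sim P$ given $U$, and (D1) follows. The detector reads blocks and messages from the hits, with one offset for each occurrence in $\y$. If a block is followed by another in its chain, the detector knows the $c_0$ true tokens after it. It can then recompute $w^+$ and subtract it to obtain $w^-$. Symmetrically, it obtains $w^+$ for every block of the chain but the first. These are the seeds needed in Algorithm~\ref{alg}, so (D2) holds.

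\paragraph{Funding.} Given the text before an interval $J$, the strings on $J$ of conditional probability below $V^{-|J|}n^{-5}$ have total probability at most $n^{-5}$. Except with probability $n^{-3}$, therefore, $H(J)\le\Lambda|J|+5\log n$ for all $J$. Apply this to single tokens and to intervals of length at most $c_0$. It shows that every block, and the leftover piece, has entropy at most $\theta+6\log n\le(1+\varepsilon)\theta$.

Now suppose $H(I)\ge h_i|I|$. Then $I$ contains at least $h_i|I|/((1+\varepsilon)\theta)-2$ blocks. After two more are excluded, their total quota at level $i$ is at least
\[
\Bigl(\frac{h_i|I|}{(1+\varepsilon)\theta}-4\Bigr)\Bigl(\frac{(1+3\varepsilon)\theta}{h_i}-1\Bigr)\ge(1+\varepsilon/2)|I|,
\]
provided that $|I|\ge C\log n$ with $C$ large. The same applies at all lower levels. Hence $r_k\ge r^-(h_i)$ for every $k\le k_0:=\lfloor\varepsilon|I|/2\rfloor$.

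If $r^-(h_i)=0$ there is nothing to prove. Otherwise enlarge $C$ so that $e^{-r^-(h_i)k_0}\le n^{-3}$. Lemma~\ref{lem:tests}, applied with $\min\{k,k_0\}$, bounds the left side of \eqref{eq:ach} by
\[
e^{-r^-(h_i)k}+2n^{-3}+3n^{-5/2}\le e^{-r^-(h_i)k}+n^{-2}.
\]
Ends are symmetric. A text independent of the key has a hit with probability at most $Mn^3\tau=n^{-3}$. This proves (i).

If $R^+=0$, then $w^+=1$ and each message depends only on the text before its block. We use the second generator of Lemma~\ref{lem:carrier}. Since $M$ and $e^\theta$ are polynomial in $n$, so are the costs of sampling, seed search and detection. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

All our lower bounds use a random model, drawn independently of the key. Let $\mathsf H$ denote Shannon entropy under this mixture, and define
\[
f(J)=\Lambda|J|-\mathsf H(y_J\mid\xi).
\]
The function $f$ is nonnegative and increasing. It is supermodular because entropy is submodular. Let $Q_J$ be the law of $(\xi,\y)$ under the cut $J$. Given $\xi$, it assigns probability $\PP(y_J=x_J\mid\xi)V^{-(n-|J|)}$ to the string $x$. Consequently
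\begin{equation}\label{eq:kl}
\KL(Q_J\,\|\,Q_{J'})=f(J)-f(J')\qquad\text{for }J'\subset J.
\end{equation}

Suppose that a profile with $\kappa>1$ is achievable. Scaling all weights down preserves achievability, so we may assume $1<\kappa<\Lambda/h_\nu$. Since $\kappa\ge\sum_i\rho_i^\pm/h_i\ge R^\pm/h_\nu$, we then have $R^\pm<\Lambda$.

Put $s=\lfloor n/2\rfloor$, $L=\lfloor nh_1/(3\Lambda)\rfloor$ and $S=(s,s+L]$. The model draws the tokens in $S$ independently and uniformly. It forces all other tokens to agree with a uniformly random string. Thus $H(J)=\Lambda|J\cap S|$. The forced tokens are independent of the key, so
\begin{equation}\label{eq:budget}
f([1,n])\le\Lambda L.
\end{equation}

\paragraph{The cost of one boundary.} Fix a small $\eta\in(0,\Lambda-h_\nu)$. Call a cut $J=[a,b]$ \emph{$i$-rich} if $|J|\ge\eta L$ and $H(J)\ge(h_i+\eta)|J|$. Under such a cut, with probability $1-o(1)$, the only passage with offset $0$ is the passage $I=[a',b']$ containing $J$. Define $\hat a$ as the start of the unique report with offset $0$, or as $\infty$ if there is no unique one. This is a function of $(\xi,\y)$.

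The overhang $a-a'$ is independent of the key, the model and $y$, and $\PP(a-a'\ge j)\le V^{-j}$. Conditioning on its value $j$ gives another admissible editor. For fixed $j$, we have $H(I)\ge h_i|I|$ with probability $1-o(1)$. Write $r=r^-(h_i)$ and recall that $r<\Lambda$. For fixed $k$, \eqref{eq:ach} gives
\begin{equation}\label{eq:cut}
Q_J(|\hat a-a|\ge k)\le\sum_{j=0}^{k-1}V^{-j}Ce^{-r(k-j)}+V^{-k}+o(1)\le(Ck+1)e^{-rk}+o(1).
\end{equation}

Let $k$ be a perfect square, let $r>0$, and suppose that $[a,b]$ and $[a+k,b]$ are both $i$-rich. For the event $\mathcal A=\{|\hat a-a|<\sqrt k\}$, \eqref{eq:cut} yields
\begin{align*}
Q_{[a,b]}(\mathcal A)&\ge1-(Ck+1)e^{-r\sqrt k}-o(1),\\
Q_{[a+k,b]}(\mathcal A)&\le(Ck+1)e^{-r(k-\sqrt k)}+o(1).
\end{align*}
We use \eqref{eq:kl} and the inequality $\KL(Q\|Q')\ge Q(\mathcal A)\log(1/Q'(\mathcal A))-\log2$. For a sufficiently large fixed $k$ and all large $n$,
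\begin{equation}\label{eq:inc}
f([a,b])-f([a+k,b])\ge(1-\eta)\,r^-(h_i)\,k,
\end{equation}
uniformly over such $a$, $b$ and $i$. The inequality is trivial when $r=0$. Its mirror image holds for ends.

\paragraph{Adding the costs.} Consider the cut of length $x$ ending at $s+L$. It is $i$-rich whenever $\eta L\le x\le\Lambda L/(h_i+\eta)$. Sum \eqref{eq:inc} in steps of $k$ over the lengths between $\eta L$ and $L$, and do the same for ends. This gives
\[
f(S)\ge(1-\eta)^2L\max\{R^-,R^+\}-O(1).
\]
Next put $J^-=[1,s+L]$ and $J^+=(s,n]$. Summing over the lengths above $L$, with the largest admissible $i$ at each step, gives
\[
f(J^\pm)-f(S)\ge(1-\eta)L\sum_i\rho_i^\pm\Bigl(\frac{\Lambda}{h_i+\eta}-1\Bigr)-O(1).
\]
Since $J^-\cap J^+=S$, supermodularity and \eqref{eq:budget} imply
\[
\Lambda L\ge f(S)+\bigl(f(J^-)-f(S)\bigr)+\bigl(f(J^+)-f(S)\bigr).
\]
Divide by $L$, let $n\to\infty$, and then let $\eta\to0$. We obtain
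\[
\Lambda\ge\max\{R^-,R^+\}+\Lambda\sum_i\frac{\rho_i^-+\rho_i^+}{h_i}-R^--R^+=\Lambda\kappa,
\]
which contradicts $\kappa>1$. \qed

\subsection{Proof of Theorem~\ref{thm:end}}

Put $L=\lceil nh/\Lambda\rceil$. For each string $x$ of length $L$, draw an independent uniform string $z(x)$ of length $n-L$. The model draws $y_{1:L}$ uniformly and forces the remaining tokens to equal $z(y_{1:L})$. Every cut $[1,b]$ with $b\ge L$ has average entropy at least $h$. Each call reveals information about $z(x)$ for at most one $x$.

Let $X_1,X_2,\dots$ be the distinct strings $x$ touched by the calls, in order, with $y_{1:L}$ appended if it is new. There are at most $q+1$ of them. When $X_j$ is first touched, $z(X_j)$ is uniform given the key and the history. Therefore
\[
\PP\bigl(y=(x,z)\mid\xi\bigr)\le(q+1)\,\pi(x\mid\xi)\,V^{-(n-L)},\qquad \pi(x\mid\xi):=\frac1{q+1}\sum_j\PP(X_j=x\mid\xi).
\]
The measure $\pi(\cdot\mid\xi)$ has mass at most one. By Jensen's inequality,
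\[
f([1,n])-f([1,L])=\EE\log\frac{\PP(y\mid\xi)\,V^{n-L}}{\PP(y_{1:L}\mid\xi)}
\le\log(q+1)+\EE\log\frac{\pi(y_{1:L}\mid\xi)}{\PP(y_{1:L}\mid\xi)}\le\log(q+1).
\]

Let $T=\lceil50\log(q+1)\rceil$ and $k=\lfloor(n-L)/T\rfloor$. By \eqref{eq:kl}, some $b\in\{L,L+k,\dots,L+(T-1)k\}$ satisfies $\KL(Q_{[1,b+k]}\|Q_{[1,b]})\le1/50$. By Pinsker's inequality, these two laws are within $1/10$ in total variation. Under one of them, the error of $\hat b$ is at least $k/2$ with probability at least $0.45$. This also holds for some fixed realization of the model, which proves the bound.

For the last assertion, take $h\in(h_\nu,\Lambda)$. If $\log q=o(n)$, then $k\to\infty$. The passage extends only $O_p(1)$ tokens beyond the cut, so this contradicts achievability when $R^+>0$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

\paragraph{(i) Blocks and layers.} Let $K=24$ and $\gamma=1/(130K^2)$. A block ends as soon as it contains an interval $J$, its \emph{witness}, with $W(J)\ge K\sqrt{|J|\log n}$. Since $W(J)\le|J|$, every block has at least $K^2\log n$ tokens. Every interval $J$ inside a block or the leftover piece satisfies
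\begin{equation}\label{eq:W}
W(J)\le K\sqrt{|J|\log n}+1\le2K\sqrt{|J|\log n}.
\end{equation}
For $1\le i\le\lceil\log_2n\rceil$, put $\mu_i=2^{-i}$ and use a backward layer of rate $\gamma\mu_i^2$. Write $\ell_j=|B_j|$. In layer $i$, the quota of block $j+1$ is
\[
\bigl\lceil8K\mu_i^{-1}\sqrt{\ell_j\log n}\,\bigr\rceil\quad\text{if }\mu_i\le8K\sqrt{(\log n)/\ell_j},
\]
and is zero otherwise. The first block has zero quotas. The $\mu_i$ that meet this condition sum to at most $16K\sqrt{(\log n)/\ell_j}$. The tests of a block thus have total rate at most $\gamma(128K^2\log n+1)\le\log n$. They form one group, whose seed $w_j\le n^2$ depends only on $U$ and the preceding text.

\paragraph{Generation.} The key contains independent fingerprints $F(x)$, uniform on $\{1,\dots,n^5\}$, for all strings $x$. The piece beginning at $e_{j-1}+1$ has the \emph{label}
\[
z_j=\bigl(e_{j-2},\,e_{j-1},\,w_j,\,F(y_{B_{j-1}})\bigr),
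\]
where $e_{-1}=0$ and $B_0$ is empty. There are at most $n^9$ possible labels. The key also contains independent uniform variables $\xi(z,t,v)$. Token $t$ is drawn by exponential minimum sampling from $\xi(z,t,\cdot)$, where $z$ is the current label.

Each step uses fresh entries, so $y\sim P$ given $(U,F)$. This proves (D1). Given $(U,F,y)$, the rows $\xi(z,t,\cdot)$ are independent, because the event that $y$ is generated puts a separate condition on each row used (as in Lemma~1 of \cite{LLZ}). Unused rows remain uniform. The winning entry at $t$ has mean
\[
\frac1{1+p_t(y_t)}\ge\frac12+\frac{1-p_t(y_t)}4 .
\]

\paragraph{Finding the blocks.} The detector accepts a label $z$ if, for some interval $J$ and offset $d$,
\[
\sum_{t\in J}\Bigl(\xi(z,t,\y_{t+d})-\frac12\Bigr)\ge\frac K8\sqrt{|J|\log n}.
\]
For a label that was never used, Hoeffding's inequality bounds this probability by $n^{-K^2/32}=n^{-18}$. There are at most $n^{12}$ choices of $(z,J,d)$, so no unused label is accepted except with probability $n^{-6}$. On the witness of a block, the sum computed with $y$ and the true label has mean at least twice the threshold. By the same inequality, the labels of all blocks occurring in $\y$ are accepted except with probability $n^{-17}$.

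Two accepted labels $(e'',e',w,\cdot)$ and $(e',e,\cdot,\varphi)$ with $e'<e$ give a true block $(e',e]$, together with its quotas, its seed $w$ and its fingerprint $\varphi$. The detector places this block at every sub-string of $\y$ with length $e-e'$ and fingerprint $\varphi$. Since $F$ is independent of $(y,\y)$, a false match has probability at most $n^2\cdot n^{-5}$. Every block that lies in a passage together with its successor is found. This proves (D2). All searches take polynomial time.

\paragraph{Funding.} Suppose that $W(I)\ge\mu|I|$ and $\mu^2|I|\ge1600K^2\log n$. Choose the layer $i$ with $\mu/2\le\mu_i<\mu$.

Discard the at most two outer pieces of $I$ that are not whole blocks, and the last three blocks inside $I$. By \eqref{eq:W}, they contribute at most $10K\sqrt{|I|\log n}\le\mu|I|/4$ to $W(I)$. Discard also the blocks with $\mu_i>8K\sqrt{(\log n)/\ell_j}$. Each contributes at most $\mu_i\ell_j/4$, for a total of at most $\mu|I|/4$. The remaining blocks satisfy
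\[
\sum_j2K\sqrt{\ell_j\log n}\ge\mu|I|/2.
\]
Their successors lie inside $I$, are not among its last two blocks, and have total quota at least $2\mu|I|/\mu_i\ge2|I|$. Hence layer $i$ is $k$-funded for all $k\le|I|$. Its rate is at least $\gamma\mu^2/4$, and $e^{-\gamma\mu^2|I|/4}\le n^{-3}$. Lemma~\ref{lem:tests}, applied with $\min\{k,|I|\}$, proves (i) with $c=\gamma/4$ and $C=1600K^2$.

\paragraph{(ii) Lower bound.} Draw the $p_t$ independently, with no dependence on the prefix. With probability $4\mu$, let $p_t$ be uniform. Otherwise let it be a point mass at a uniformly chosen token.

For a one-call generator, $p_t$ is independent of $(\xi,y_{1:t-1})$. Given these variables, each value of $y_t$ thus has probability at least $1/2-2\mu$. The divergence of this conditional law from the uniform law is at most its $\chi^2$ divergence, which is at most $16\mu^2$. The chain rule gives $f([1,n])\le16\mu^2n$.

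Put $k=\lfloor1/(3200\mu^2)\rfloor$. We may assume $k\ge1$. Consider the cuts $[1+jk,n]$ for $0\le j\le\lfloor n/(2k)\rfloor$. By \eqref{eq:kl}, two consecutive ones have divergence at most $64\mu^2k\le1/50$. As in the proof of Theorem~\ref{thm:end}, under one of them the error of $\hat a$ is at least $k/2$ with probability at least $0.45$.

For this cut $J$, the potential $W(J)$ depends only on the model, and $W(J)/|J|\to2\mu$ in probability. Hence some model with $W(J)\ge\mu|J|$ has error probability at least $2/5$. Since $c\le1/3200$, this proves (ii). \qed

\end{document}
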